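# A convergence criterion with a sharp constant for the Deng–Wan three-term conjugate gradient algorithm

Claude

*Autonomous unpublished manuscript*

Deng and Wan proved that their improved three-term conjugate gradient algorithm converges when the level set is bounded, the gradient $g$ is Lipschitz continuous, and either the objective is uniformly convex or the secant curvatures $y_k^Ts_k$ stay above a positive constant. We study the same algorithm, unmodified, with arbitrary standard Wolfe steps of curvature parameter $\sigma$. For any continuously differentiable objective with a bounded level set, we prove that the gradients can stay away from zero only if some line is tangent to a level surface at three points, two of which satisfy
$$\|g(x)-g(x')\|\ge\sqrt{2(1-\sigma)}\,\min\{\|g(x)\|,\|g(x')\|\}.$$
This contains both earlier theorems and covers nonconvex functions. A smooth example in three variables shows that the constant cannot be increased, whatever the Wolfe parameters. If the objective is bounded below, has a Lipschitz gradient and satisfies a quantitative two-point form of the criterion, we also obtain an $O(\epsilon^{-2})$ iteration bound. The convergence is linear if the Polyak–Łojasiewicz inequality holds as well.

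**Keywords:** conjugate gradient method; nonconvex optimization; Wolfe line search; global convergence

**AMS Subject Classifications:** 90C30; 90C26; 65K05

## 1. Introduction

We are concerned with the problem
$$\min f(x),\quad x\in\mathbb R^n,$$
where $f$ is continuously differentiable with gradient $g$. A line search method generates iterates $x_{k+1}=x_k+\alpha_kd_k$. We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. All norms are Euclidean.

Two-term conjugate gradient methods take $d_0=-g_0$ and $d_{k+1}=-g_{k+1}+\beta_kd_k$. The choices relevant here are
$$\beta_k^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}\ \text{(Hestenes and Stiefel [2])},\qquad \beta_k^{DL}=\beta_k^{HS}-t_k\frac{g_{k+1}^Ts_k}{d_k^Ty_k}\ \text{(Dai and Liao [3])}.$$
Hager and Zhang [4] and Dai and Kou [5] found values of $t_k$ that give sufficient descent. Three-term methods, such as Andrei's [6], add a multiple of $y_k$. The algorithm ITTCG of Deng and Wan [1] switches between the memoryless BFGS direction and its two-term part.

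Assuming a bounded level set and a Lipschitz gradient, Deng and Wan proved two theorems. If $f$ is uniformly convex, then $g_k\to0$. If $y_k^Ts_k\ge c>0$ for all large $k$, then $\liminf\|g_k\|=0$. The second hypothesis is in fact never met by an infinite run (Remark 3.2), so the nonconvex case was left open.

For related methods, the results that go beyond uniform convexity are mainly of three kinds.

* *The steps are assumed to tend to zero*, as by Powell [7] and Shanno [8].
* *The method is changed.* Gilbert and Nocedal [9] truncate $\beta_k$, as do [3–5]. Xie, Byrd and Nocedal [10] lengthen the differencing interval of BFGS to cope with perturbed gradients.
* *The function is convex.* Powell's analysis of BFGS [11] rests on the bound $\|y_k\|^2\le Ly_k^Ts_k$. See [12] for the Perry–Shanno method and [13] for recent complexity bounds. For conjugate gradient methods, [14] gives linear rates with exact steps under uniform convexity.

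Some restriction is unavoidable. With exact steps ITTCG is the Hestenes–Stiefel method, for which Powell [15], Dai [16] and Diao [17] constructed nonconvergent examples. Diao's example covers all Wolfe parameters and has unbounded level sets. These examples do not tell how much nonconvexity the method tolerates.

This article answers that question in terms of the variation of the gradient between points at which a line touches a level surface. The critical relative variation is
$$\theta_\sigma=\sqrt{2(1-\sigma)}.$$
Below it, $\liminf\|g_k\|=0$ for every $C^1$ function with a bounded level set (Theorem 3.1). A quantitative version of the condition, together with a Lipschitz gradient and a lower bound on $f$, gives rates independent of the dimension (Theorem 3.2). Above $\theta_\sigma$, the algorithm can fail in $\mathbb R^3$ (Theorem 4.1). To our knowledge, no such threshold was known for an untruncated conjugate gradient method.

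The normalization of $d_k$ used below is that of Dai and Yuan [18]. The observation that directions become nearly collinear when a method stalls goes back to [9]. The main new tool is the weighted contraction estimate of Lemma 3.2.

Section 2 recalls the algorithm and derives a recurrence for its directions. Section 3 proves the convergence results, Section 4 gives the example, and Section 5 concludes.

## 2. Algorithm: ITTCG and a recurrence for its directions

Put
$$\tau_k=\frac{g_{k+1}^Ts_k}{y_k^Ts_k},\qquad \bar\delta_k=\Big(1+\frac{\|y_k\|^2}{y_k^Ts_k}\Big)\tau_k-\frac{g_{k+1}^Ty_k}{y_k^Ts_k}.$$
The direction of [1] is
$$d_{k+1}=-g_{k+1}-\delta_ks_k+\eta_ky_k.\tag{1}$$
Here $\delta_k=\bar\delta_k$ if $-g_{k+1}-\bar\delta_ks_k$ is a descent direction, and $\delta_k=0$ otherwise. Also $\eta_k=\tau_k$ if $(g_{k+1}^Ts_k)(g_{k+1}^Ty_k)<0$, and $\eta_k=0$ otherwise. The steps satisfy the standard Wolfe conditions
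$$f_{k+1}\le f_k+\delta g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma g_k^Ts_k.\tag{2}$$

**Algorithm 2.1 (ITTCG [1])**

*Step 1* Fix $0<\delta<\sigma<1$ and $x_0$. Set $d_0=-g_0$ and $k=0$.

*Step 2* Stop if $g_k=0$.

*Step 3* Choose any $\alpha_k>0$ for which $x_{k+1}=x_k+\alpha_kd_k$ satisfies (2).

*Step 4* Form $d_{k+1}$ by (1), increase $k$ by one and go to Step 2.

The stopping tolerance has been set to zero for the analysis. Define
$$p_k=-g_k^Td_k,\qquad D_k=-g_k^Ts_k,\qquad v_k=-d_k/p_k,$$
so that
$$g_k^Tv_k=1,\qquad s_k=-D_kv_k.\tag{3}$$

The growth of $v_k$ is governed by one scalar function. For nonzero vectors $g,g'$ and $\tau\in I:=[-\sigma/(1-\sigma),1]$, write
$$y=g'-g,\quad G=\|g\|^2,\quad G'=\|g'\|^2,\quad Y=\|y\|^2,\quad A=y^Tg'=\tfrac12(G'-G+Y),$$
and set
$$N=A-\tau Y,\qquad P=G'-\tau N+\max\{0,-\tau A\},\qquad b(g,g',\tau)=\frac{(1-\tau)N}{P}.$$
We have $N=y^T(g'-\tau y)$ and
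$$G'-\tau N=\tfrac34G'+\|\tfrac12g'-\tau y\|^2=\tfrac12\big(G'+\|g'-\tau y\|^2+\tau^2Y\big).$$
The last expression is at least $\|g'\|\,\|g'-\tau y\|$. Hence
$$P\ge G'-\tau N\ge\tfrac34G',\qquad |b(g,g',\tau)|\le(1-\tau)\frac{\|y\|}{\|g'\|}.\tag{4}$$
The function $b$ is continuous, and it is unchanged when $g$ and $g'$ are multiplied by the same positive number.

For $\tau\le0$, put $\rho=-\tau/(1-\tau)\in[0,\sigma]$ and $H=Y/(2(1-\rho))$. Then $N=A+2\rho H$, and substitution gives
$$b=\frac{(G'-G)/2+(1+\rho)H}{G'-\rho G+2\rho H}\ \ \text{if }A\ge0,\qquad b=\frac{N}{(1-\rho)G'+\rho N}\ \ \text{if }A\le0.\tag{5}$$

**Lemma 2.1** *Suppose that $p_k>0$, $\alpha_k>0$, $g_{k+1}\ne0$ and the second inequality in (2) holds. Then $\tau_k\in I$, $\delta_k=\bar\delta_k$, $p_{k+1}\ge\frac34\|g_{k+1}\|^2$, and*
$$v_{k+1}=b_kv_k+\zeta_k,\tag{6}$$
*where the vector $\zeta_k$ and the scalar $b_k$ satisfy*
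$$\|\zeta_k\|\le\frac{4}{3\|g_{k+1}\|},\qquad |b_k-b(g_k,g_{k+1},\tau_k)|\le\frac{2D_k}{(1-\sigma)\|g_{k+1}\|^2}.\tag{7}$$

*Proof* Use the notation above with $(g,g',\tau)=(g_k,g_{k+1},\tau_k)$, and let $e=y_k^Ts_k$. We have $e\ge(1-\sigma)D_k>0$ and $(1-\tau)e=D_k$. So $\tau\in I$ and $|\tau|\le1/(1-\sigma)$.

Since $\bar\delta_k=-(N-\tau e)/e$, (4) gives
$$g_{k+1}^T(g_{k+1}+\bar\delta_ks_k)=G'-\tau N+\tau^2e>0.$$
Thus $\delta_k=\bar\delta_k$ and $p_{k+1}=P+\tau^2e\ge\frac34G'$. Dividing (1) by $-p_{k+1}$ gives (6) with
$$\zeta_k=\frac{g'-\eta_ky}{p_{k+1}},\qquad b_k=\frac{(1-\tau)(N-\tau e)}{p_{k+1}}=b(g,g',\tau)-\frac{\tau D_k}{p_{k+1}}\cdot\frac{P+\tau N}{P}.$$
If $\tau A\ge0$, then $\eta_k=0$ and $P+\tau N=G'\le\frac43P$. If $\tau A<0$, then $\eta_k=\tau$ and $\|g'-\tau y\|^2=P\ge P+\tau N\ge G'$. In both cases (7) follows. □

The descent constant $3/4$ is the one found in [5]. The lemma shows that the steepest descent restart built into (1) is never used. It also shows that Step 3 can always be carried out when $f$ is bounded below.

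## 3. Global convergence

The two assumptions of [1] are as follows. Each result below states which of them it uses.

**Assumption 3.1** *The set $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded.*

**Assumption 3.2** *The gradient is Lipschitz continuous, with constant $L$, on a neighbourhood of $\Omega$.*

**Remark 3.1** Suppose that $f^*=\inf f$ is finite, as it is under Assumption 3.1. Then $\Delta_k:=f_k-f_{k+1}\ge\delta D_k$, so $D_k\to0$. If Assumption 3.2 holds, then
$$\frac1{\|v_k\|^2}\le\frac{LD_k}{1-\sigma},\qquad \|g_k\|^2\le2L(f_k-f^*).\tag{8}$$
The first bound follows from $(1-\sigma)D_k\le y_k^Ts_k\le LD_k^2\|v_k\|^2$. For the second, $f(x_k-tg_k)$ has derivative at most $-(1-Lt)\|g_k\|^2$ as long as the point lies in the neighbourhood. The point therefore stays in $\Omega$ for $0\le t\le1/L$, and we integrate over this interval.

We shall measure $v_k$ by the weighted length
$$V_k=\|v_k\|\,\|g_k\|^{2a},\qquad a=\min\Big\{\frac1{2(1+\sigma)},\frac{32}{125}\Big\}\in\Big(\frac14,\frac12\Big).$$
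The exponent is chosen so that the following two inequalities hold together.

**Lemma 3.1** (i) *If $0\le t\le(1+\theta_\sigma)^2-1$, then*
$$\frac{1+\sigma+t/2}{1+\sigma+t}\le(1+t)^{-a}.$$
(ii) *If $\sigma>1/2$ and $0\le t\le2(1-\sigma)$, then*
$$1+\frac{(\sigma-1/2)t}{1+\sigma-\sigma t}\le(1+t)^a.$$

*Proof* (i) Let $c=1+\sigma$ and $\varphi(t)=\ln\frac{c+t}{c+t/2}-a\ln(1+t)$. The derivative $\varphi'$ has the sign of $c(1+t)-a(c+t)(2c+t)$. This is a concave quadratic, and it is nonnegative at $0$. So on $[0,\infty)$ the function $\varphi$ is first nondecreasing and then nonincreasing. As $\varphi(0)=0$, it suffices to find a point at or beyond the right end of the interval where $\varphi\ge0$.

If $\sigma\ge1/2$, the interval lies in $[0,3]$, and $\frac{c+3}{c+3/2}\ge\frac{10}7>1.427>4^{32/125}$. If $\sigma<1/2$, it lies in $[0,5]$, and $\frac{c+5}{c+5/2}\ge\frac{13}8>1.59>6^{32/125}$.

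(ii) The left side is convex in $t$, the right side is concave, and they agree at $0$. So it suffices to take $t=2r$, where $r=1-\sigma$. The logarithm of the left side is then at most $(r-2r^2)/(2-3r+2r^2)$, while $\ln(1+2r)\ge2r/(1+r)$. It remains to check that
$$\frac{1-r-2r^2}{4-6r+4r^2}\le\min\Big\{\frac1{4-2r},\frac{32}{125}\Big\}.$$
The two inequalities reduce to $10r^2-4r^3\ge0$ and $3-67r+378r^2\ge0$. The first is clear, and the quadratic in the second has discriminant $-47$. □

**Lemma 3.2** *Let $\tau\in I$ and $\|g'-g\|<\theta_\sigma\min\{\|g\|,\|g'\|\}$. Then*
$$\Phi(g,g',\tau):=|b(g,g',\tau)|\,(G'/G)^a<1.$$

*Proof* Scale so that $\min\{G,G'\}=1$, and put $t=|G'-G|$. Then $Y<2(1-\sigma)$ and $1+t\le(1+\theta_\sigma)^2$. We may assume that $\tau<1$ and $N\ne0$, since otherwise $b=0$.

*Case 1: $N>0$.* If $\tau>0$, then $0<N\le A\le G'$, where the last inequality uses $Y<2\le G+G'$. Hence $P\ge(1-\tau)G'$ and $b\le A/G'=b(g,g',0)$. It therefore suffices to treat $\tau\le0$. We use (5), in which now $H<1$. The derivative of its first expression with respect to $H$ has the sign of $G'-\rho^2G$.

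(a) Let $G=1$ and $G'=1+t$. Then $A\ge0$ and $G'-\rho^2G>0$. Raising $H$ to $1$ and applying Lemma 3.1(i), we get
$$b<\frac{1+\rho+t/2}{1+\rho+t}\le\frac{1+\sigma+t/2}{1+\sigma+t}\le(1+t)^{-a}.$$

(b) Let $G'=1$, $G=1+t$ and $A\ge0$. Then $t\le Y<2(1-\sigma)\le2(1-\rho)$, so
$$G'-\rho^2G\ge1-\rho^2(3-2\rho)=(1-\rho)^2(1+2\rho)>0.$$
Raising $H$ to $1$ gives
$$b<1+\frac{(\rho-1/2)t}{1+\rho-\rho t}.$$
For $\rho\le1/2$ the right side is at most $1$. For $\rho>1/2$ we have $t<1$, and the right side is nondecreasing in $\rho$. By Lemma 3.1(ii) it is at most $(1+t)^a$.

(c) Let $A<0$. Then $G'=1$, $G>1+Y$ and $0<N<2\rho H$. The second expression in (5) increases with $N$. So $b$ is smaller than the value of (5) with the same $Y,\rho,G'$ and with $A=0$, that is, with $G$ replaced by $1+Y$. The computation in (b) gives $b<(1+Y)^a<G^a$.

*Case 2: $N<0$.* If $A\ge0$, then $\tau>0$ and $P\ge G'$. Thus $|b|\le\tau(1-\tau)Y/G'<1/(2G')$, and $\Phi<1/2$.

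Now let $A<0$ and put $w=-A$. Then $G'=1$, $w^2\le Y<2$ and $G=1+2w+Y\ge(1+w)^2$. Since $a>1/4$, it is enough to prove $|b|<\sqrt{1+w}$.

If $\tau\ge0$, then $P\ge1$ and
$$|b|\le(1-\tau)(w+2\tau)\le\frac{(2+w)^2}{8}.$$
If $\tau<0$, put $z=|\tau|w$. Then $0<|N|\le w(1-z)$ and $P=1-|\tau||N|$, so
$$|b|\le\frac{(w+z)(1-z)}{1-z+z^2}=w+\frac{z(1-(1+w)z)}{1-z+z^2}\le w+\frac1{3(1+w)}.$$
Both final bounds are convex in $w$, and $\sqrt{1+w}$ is concave, so we compare them at $w=0$ and $w=\sqrt2$. At $0$ the bounds are $1/2$ and $1/3$. At $\sqrt2$ the larger bound is $(4\sqrt2-1)/3$. Its square is less than $1+\sqrt2$ because $24<17\sqrt2$. □

The next lemma rules out stalling by oscillation between two points.

**Lemma 3.3** *Let $g,g'\ne0$ and $\tau,\tau'\in I$. If $b(g,g',\tau)$ and $b(g',g,\tau')$ are both negative, their product is at most $1/9$.*

*Proof* Here $g\ne g'$, so we may scale to $Y=1$. Exchanging $g$ and $g'$ replaces $A$ by $1-A$. The hypotheses give $A<\tau<1$ and $1-A<\tau'<1$, whence $0<A<1$. Since $G'\ge A^2$,
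$$P\ge A^2+\tau(\tau-A)\ge3A(\tau-A).$$
Therefore $|b(g,g',\tau)|\le(1-A)/(3A)$. By symmetry, $|b(g',g,\tau')|\le A/(3(1-A))$. □

We call three distinct points of $\Omega$ a *contact triple* if they lie on one line, $f$ has the same value at all three, and the three gradients are nonzero and orthogonal to the line. We also write
$$\gamma(x,x')=\min\{\|g(x)\|,\|g(x')\|\}.$$

**Theorem 3.1** *Let $f$ be continuously differentiable, let Assumption 3.1 hold, and let $\{x_k\}$ be an infinite sequence generated by Algorithm 2.1. If $\liminf\|g_k\|>0$, then there is a contact triple containing two points $x,x'$ with*
$$\|g(x')-g(x)\|\ge\theta_\sigma\,\gamma(x,x'),\tag{9}$$
*and $(x,x')$ is a cluster point of the pairs $(x_k,x_{k+1})$.*

*Consequently, if no two points of a contact triple satisfy (9), then $\liminf\|g_k\|=0$. If, in addition, every stationary point in $\Omega$ is a global minimizer, then $g_k\to0$.*

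*Proof* Suppose that $\liminf\|g_k\|>0$. We first show that $\|v_k\|\to\infty$. By (2) and (3),
$$1-\sigma\le-y_k^Tv_k\le\|y_k\|\,\|v_k\|.$$
If $v_k$ were bounded along a subsequence, then $s_k=-D_kv_k$ would tend to zero along it. So would $y_k$, because $g$ is uniformly continuous on the compact set $\Omega$. This contradicts the last inequality.

It follows that $V_k\to\infty$. Hence there are infinitely many $k$ with $V_{k+j}\ge V_k$ for all $j\ge0$. Along a subsequence of these indices,
$$x_{k+j}\to z_j,\qquad \tau_{k+j}\to\bar\tau_j\quad(0\le j\le3),\qquad v_k/\|v_k\|\to v.$$
All $z_j$ satisfy $f(z_j)=\lim f_k$ and $g(z_j)\ne0$. For $j\le2$ put $\bar b_j=b(g(z_j),g(z_{j+1}),\bar\tau_j)$, and for $j\le3$ put $B_j=\prod_{i<j}\bar b_i$.

By (6), (7) and $D_k\to0$, we have $v_{k+j}/\|v_k\|\to B_jv$. Thus $V_{k+j}\ge V_k$ becomes
$$|B_j|\Big(\frac{\|g(z_j)\|}{\|g(z_0)\|}\Big)^{2a}\ge1\qquad(1\le j\le3).\tag{10}$$
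In particular $\bar b_0,\bar b_1,\bar b_2$ are nonzero, so $z_{j+1}\ne z_j$ by (4). Passing to the limit in (3) shows that $g(z_j)^Tv=0$ for $j\le3$, and that $z_{j+1}-z_j$ is a positive multiple of $-B_jv$ for $j\le2$.

Suppose that only two of the four points are distinct. Then $z_2=z_0$ and $z_3=z_1$, which forces $\bar b_0<0$ and $\bar b_1<0$. Lemma 3.3 gives $|B_2|\le1/9$, contrary to (10). So $z_0$ and $z_1$ belong to a contact triple. By (10) with $j=1$ and Lemma 3.2, they satisfy (9).

For the last assertion, $\liminf\|g_k\|=0$ gives a stationary cluster point, so $f_k\downarrow f^*$. Every cluster point is then a minimizer, and $g_k\to0$ by compactness. □

**Corollary 3.1** *Let Assumption 3.1 hold and let the run be infinite.*

(i) *If $f$ is convex and $C^1$, then $g_k\to0$. If $f$ is a polynomial of degree at most four, then $\liminf\|g_k\|=0$.*

(ii) *If $f$ is $C^2$ and the eigenvalues of its Hessian lie in $[-m,L]$ on the convex hull of $\Omega$, where $m,L\ge0$, then*
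$$\liminf_{k\to\infty}\|g_k\|\le\sqrt{\frac{mL}{2(1-\sigma)}}\ \limsup_{k\to\infty}\|s_k\|.$$

*Proof* (i) Let $x,x'$ belong to a contact triple. If $f$ is convex, both points minimize $z\mapsto f(z)-g(x)^Tz$. So $g(x')=g(x)$, and (9) fails. A quartic has no contact triple. Indeed, the restriction of $f-f(x)$ to the line would have three double roots and so vanish identically, making $\Omega$ unbounded.

(ii) Assume that the left side is positive, and take $x,x'$ from Theorem 3.1. Let $s=x'-x$, and let $Q$ be the mean Hessian on the segment. Then $g(x')-g(x)=Qs$ and $s^TQs=0$. Every $\lambda\in[-m,L]$ satisfies $\lambda^2\le(L-m)\lambda+mL$, so $\|Qs\|^2\le mL\|s\|^2$. Now use (9). □

To obtain rates, we measure how far a chord is from touching a level surface at both ends by
$$E(x,x')=|f(x')-f(x)|+|g(x)^T(x'-x)|+|g(x')^T(x'-x)|.$$
Consider the condition
$$\|g(x')-g(x)\|^2\le\theta^2\gamma(x,x')^2+KE(x,x').\tag{11}$$
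We recall from [19, Theorem 2.1.5] that a convex function $h$ on $\mathbb R^n$ with an $L_h$-Lipschitz gradient satisfies
$$\|\nabla h(x)-\nabla h(x')\|^2\le2L_h\big(h(x)-h(x')-\nabla h(x')^T(x-x')\big).\tag{12}$$
Adding (12) to its counterpart with $x,x'$ exchanged gives
$$\|\nabla h(x)-\nabla h(x')\|^2\le L_h(\nabla h(x)-\nabla h(x'))^T(x-x').\tag{13}$$
So such functions satisfy (11) with $\theta=0$ and $K=L_h$.

**Theorem 3.2** *Let $f$ be bounded below and let Assumption 3.2 hold. Let $0\le\theta<\theta_\sigma$, $K\ge0$ and $\epsilon\ge0$, and suppose that (11) holds for all $x,x'\in\Omega$ with $\gamma(x,x')\ge\epsilon$. Put $M=1+L+K$. There are constants $C,c>0$, depending only on $\delta,\sigma,\theta$, with the following properties.*

(i) *If $\epsilon>0$ and $\|g_j\|\ge\epsilon$ for $0\le j\le k$, then $k\le CM(f_0-f^*)/\epsilon^2$.*

(ii) *If $\epsilon=0$ and the Polyak–Łojasiewicz inequality $\|g(x)\|^2\ge2\mu(f(x)-f^*)$ holds on $\Omega$ with $\mu>0$, then*
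$$f_k-f^*\le2(f_0-f^*)\exp(-c\mu k/M).$$

*Proof* Throughout, $C$ denotes constants that depend only on $\delta,\sigma,\theta$. We may assume that $g_0,\dots,g_k$ are nonzero, since (ii) is trivial if $g_k=0$.

Fix $\theta_1=(\theta+\theta_\sigma)/2$. The function $\Phi$ is continuous and scale invariant, and it depends only on $G,G',Y,\tau$. By Lemma 3.2 and compactness, there is $q\in[1/2,1)$, depending only on $\sigma$ and $\theta$, such that $\Phi\le q$ whenever $Y\le\theta_1^2\min\{G,G'\}$.

For $j<k$ put
$$\gamma_j=\gamma(x_j,x_{j+1}),\quad \xi_j=M\Delta_j/\gamma_j^2,\quad u_j=1-\tau_j,\quad \Phi_j=\Phi(g_j,g_{j+1},\tau_j).$$
Both $u_j$ and $|\tau_j|$ are at most $1/(1-\sigma)$, and $u_j|g_{j+1}^Ts_j|=|\tau_j|D_j$. Thus $u_j^2E(x_j,x_{j+1})\le C\Delta_j$. From (11), (4) and $0<2a<1$ we obtain
$$\frac{u_j^2\|y_j\|^2}{\gamma_j^2}\le u_j^2\theta^2+C\xi_j,\qquad \Phi_j\le\frac{u_j\|y_j\|}{\gamma_j}\le u_j\theta+C\sqrt{\xi_j}.\tag{14}$$

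We claim that $\Phi_j\le q+C\sqrt{\xi_j}$. If $u_j\le1/3$, this follows from (14), since $u_j\theta<1/2$. If $\|y_j\|\le\theta_1\gamma_j$, it follows from the choice of $q$. In the remaining case, the first inequality in (14) gives $C\xi_j\ge(\theta_1^2-\theta^2)/9$. The second then gives $\Phi_j\le C\sqrt{\xi_j}$.

By (6)–(8) and the claim,
$$\frac{V_{j+1}}{V_j}\le\Phi_j+\frac{CD_j}{\gamma_j^2}+\frac{C}{\gamma_j\|v_j\|}\le q+C\big(\sqrt{\xi_j}+\xi_j\big)\le q_1(1+C_1\xi_j),$$
where $q_1=(1+q)/2$ and $C_1\ge2$ depends only on $\delta,\sigma,\theta$. Moreover $V_0=\|g_0\|^{2a-1}$, and $V_k\ge\|g_k\|^{2a-1}$ by (3). Taking logarithms and summing,
$$k\ln\frac1{q_1}\le\sum_{j<k}\ln(1+C_1\xi_j)+\Big(\frac12-a\Big)\ln\frac{\|g_k\|^2}{\|g_0\|^2}.\tag{15}$$

(i) Here $\sum_{j<k}\xi_j\le M(f_0-f^*)/\epsilon^2$. By (8), $\|g_k\|^2/\|g_0\|^2\le2L(f_0-f^*)/\epsilon^2$. Insert both bounds in (15) and use $\ln t\le t-1$.

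(ii) Put $e_j=f_j-f^*$ and $R=C_1M/(2\mu)$. By (8), $e_j>0$ and $R\ge L/\mu\ge1$. Since $\gamma_j^2\ge2\mu e_{j+1}$, Bernoulli's inequality gives
$$1+C_1\xi_j\le1+R\Big(\frac{e_j}{e_{j+1}}-1\Big)\le\Big(\frac{e_j}{e_{j+1}}\Big)^R.$$
Also $\|g_k\|^2/\|g_0\|^2\le L/\mu\le R$. Hence (15) yields $e_k\le R^{1/(2R)}q_1^{k/R}e_0\le2q_1^{k/R}e_0$. □

As an application, the uniformly convex theorem of [1] survives relative perturbations of the gradient. The perturbation may oscillate arbitrarily fast, so the level sets of $f$ need not be convex.

**Corollary 3.2** *Let $h$ be uniformly convex on $\mathbb R^n$ with modulus $\mu$, let $\nabla h$ be $L_h$-Lipschitz, and put $\kappa=L_h/\mu$. Let $f$ be a $C^1$ function such that*
$$\|g(x)-\nabla h(x)\|\le\frac16\sqrt{\frac{1-\sigma}{\kappa}}\ \|\nabla h(x)\|\quad\text{for all }x.$$
*Then $g_k\to0$ in every infinite run. If Assumption 3.2 also holds, then*
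$$f_k-f^*\le2(f_0-f^*)\exp\Big(-\frac{c\mu k}{1+L+L_h}\Big),$$
*where $c>0$ depends only on $\delta$ and $\sigma$.*

*Proof* The gradient flow of $h$ converges to its minimizer $x^*$. Integrating $g^T\nabla h$ along this flow gives
$$\tfrac56\big(h(x)-h(x^*)\big)\le f(x)-f(x^*)\le\tfrac76\big(h(x)-h(x^*)\big).$$
So $\Omega$ is bounded and $f^*=f(x^*)$. Since $\|g\|\ge\frac56\|\nabla h\|$ and $\|\nabla h\|^2\ge2\mu(h-h(x^*))$, we also have $\|g\|^2\ge\mu(f-f^*)$.

Given $x,x'$, let $s=x'-x$, $\gamma=\gamma(x,x')$ and $y_h=\nabla h(x')-\nabla h(x)$. Write $y=g(x')-g(x)=y_h+r$. As $\|g(x)\|+\|g(x')\|\le2\gamma+\|y\|$,
$$\kappa\|r\|^2\le\frac{1-\sigma}{25}\big(8\gamma^2+2\|y\|^2\big).$$
By (13) and uniform convexity,
$$y^Ts\ge\frac{\|y_h\|^2}{2L_h}+\frac\mu2\|s\|^2+r^Ts\ge\frac{\|y_h\|^2}{2L_h}-\frac{\|r\|^2}{2\mu}.$$
Therefore $\|y\|^2\le2\|y_h\|^2+2\|r\|^2\le4L_hE(x,x')+4\kappa\|r\|^2$. Combining these estimates gives (11) with $\theta^2=\frac{32}{17}(1-\sigma)<\theta_\sigma^2$ and $K=6L_h$.

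Since $E=0$ for two points of a contact triple, Theorem 3.1 gives the first assertion. Theorem 3.2(ii) gives the second. □

**Remark 3.2** Theorem 3.1 contains both theorems of [1] and does not need their Lipschitz assumption. Two points of a contact triple satisfy $(g(x')-g(x))^T(x'-x)=0$. This is impossible under uniform convexity, and it is impossible for a cluster pair of $(x_k,x_{k+1})$ if $y_k^Ts_k\ge c>0$ for all large $k$.

Under Assumptions 3.1 and 3.2, the latter hypothesis cannot hold at all. It would give $\|d_{k+1}\|=O(\|g_{k+1}\|)$ by (1). Lemma 2.1 and (8) would then give $\|g_k\|=O(1/\|v_k\|)\to0$. As $s_k$ is bounded, $y_k^Ts_k\to0$, a contradiction.

## 4. Sharpness of the constant

We now show that $\theta_\sigma$ cannot be replaced by a larger number in Theorem 3.1 or Theorem 3.2. As in [15–17], we prescribe the iterates first and then build a function around them. The additional task here is to verify (11) for all pairs of points in the level set.

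**Theorem 4.1** *Let $0<\delta<\sigma<1$ and $\theta>\theta_\sigma$. There are $f\in C^\infty(\mathbb R^3)$, $x_0$ and $K$ such that Assumptions 3.1 and 3.2 hold, (11) holds for all $x,x'\in\Omega$, and Algorithm 2.1 has an infinite run with $\|g_k\|\ge1$ for all $k\ge1$. The steps of this run also satisfy the strong Wolfe conditions.*

*Proof* We write points of $\mathbb R^3$ as $(t,w)\in\mathbb R\times\mathbb R^2$.

*Step 1: an expanding cycle.* Choose $u\in(0,1)$ with $\theta_\sigma<2u/\sqrt{1+u^2}<\theta$. If $|u_1|\le|u_2|\le u$, then
$$\frac{|u_1-u_2|}{\sqrt{1+u_1^2}}\le\frac{u+|u_1|}{\sqrt{1+u_1^2}}\le\frac{2u}{\sqrt{1+u^2}}.$$
Let $T$ be the triangle with vertices $\Gamma_0=(1,0)$ and $\Gamma^\pm=(1+\epsilon_1)(1,\pm u)$. Let $U$ be the closed $\epsilon_1$-neighbourhood of $\{0\}\times T$. By continuity we can fix $\epsilon_1>0$ so small that
$$\|g'-g\|\le\theta\min\{\|g\|,\|g'\|\}\quad\text{for all }g,g'\in U.\tag{16}$$

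For an integer $J\ge3$, put $\Gamma_J=\Gamma_0$, and let $\Gamma_1,\dots,\Gamma_{J-1}$ alternate between $\Gamma^+$ and $\Gamma^-$. Let $i_1,i_2,\dots$ be the sequence $0,1,\dots,J,J-1,\dots,0,1,\dots$. Put $\rho_k=0$ if $i_k$ or $i_{k+1}$ lies in $\{0,J\}$, and $\rho_k=\sigma$ otherwise. Define
$$b_k^*=b\big((0,\Gamma_{i_k}),(0,\Gamma_{i_{k+1}}),-\rho_k/(1-\rho_k)\big).$$
This number takes three values.

* On leaving $0$ or $J$, it equals $1-1/((1+\epsilon_1)(1+u^2))>0$.
* On arriving at $0$ or $J$, it equals $-\epsilon_1<0$.
* On every other step, $G=G'$, $A>0$ and $H>G$. So (5) gives $b_k^*=(1+\sigma)H/((1-\sigma)G+2\sigma H)>1$.

Fix $J$ so large that the product of $|b_k^*|$ over one sweep of $J$ steps is at least $4$. Put $q=2^{-1/J}$.

*Step 2: the iterates.* Let $\nu,\lambda\in(0,1)$ be small parameters. In this step and the next, $C$ denotes constants independent of $k,\nu,\lambda$. Set
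$$x_0=(-1,0),\quad g_0=(-\nu,0),\quad x_1=0,\quad g_1=(0,\Gamma_0).$$
Then $D_0=\nu$ and $\tau_0=0$, and (1) gives $v_1=(1,\ell_1)/\omega_1$ with $\omega_1=-\nu$ and $\ell_1=-\nu\Gamma_0$.

For $k\ge1$ put $t_k=\lambda\big(i_k+\frac14(1-\frac1k)\big)$. Given $x_k=(t_k,w_k)$ and $v_k=(1,\ell_k)/\omega_k$, define
$$x_{k+1}=x_k+(t_{k+1}-t_k)(1,\ell_k),\qquad g_{k+1}=\big(\rho_k\omega_k-\Gamma_{i_{k+1}}^T\ell_k,\ \Gamma_{i_{k+1}}\big),$$
and compute $d_{k+1}$ by (1). Then $g_{k+1}^Tv_k=\rho_k$. From $g_k^Tv_k=1$ we have
$$g_k=\big(\omega_k-\Gamma_{i_k}^T\ell_k,\ \Gamma_{i_k}\big),\qquad D_k=-(t_{k+1}-t_k)\omega_k.\tag{17}$$
As long as $D_k>0$, the step is a positive multiple of $d_k$ and satisfies the strong curvature condition, with $\tau_k=-\rho_k/(1-\rho_k)$. So Lemma 2.1 applies. Write $\zeta_k=(\zeta_k',\zeta_k'')$ and $\hat b_k=b_k+\omega_k\zeta_k'$.

By (7), (17) and the continuity of $b$, there is $\nu_0\in(0,1)$, independent of $k,\nu,\lambda$, such that $\hat b_k/b_k^*\ge q$ whenever $|\omega_k|,\|\ell_k\|\le\nu_0$. In that case (6) gives
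$$\omega_{k+1}=\omega_k/\hat b_k,\qquad \ell_{k+1}=\ell_k+\omega_{k+1}(\zeta_k''-\zeta_k'\ell_k).$$
Thus $\omega$ changes sign exactly when the sweep reverses, so $D_{k+1}>0$. Also $\|\ell_{k+1}-\ell_k\|\le2|\omega_{k+1}|$.

If $|\omega_j|,\|\ell_j\|\le\nu_0$ for all $j\le k$, the choice of $J$ gives $|\omega_{k+1}|\le C\nu q^{k+1}$ and $\|\ell_{k+1}\|\le C\nu$. For small $\nu$, induction therefore shows that the construction continues forever with these bounds.

It follows that $\ell_k$ converges to some $\ell$. The increments of $w_k-t_k\ell$ are $(t_{k+1}-t_k)(\ell_k-\ell)$, so this sequence converges to some $w^*$. With $r(t,w)=w-t\ell-w^*$, we have $\|\ell\|\le C\nu$, $\|w^*\|\le C\lambda\nu$ and
$$|\omega_k|+\|\ell_k-\ell\|\le C\nu q^k,\qquad D_k+\|r(x_k)\|\le C\lambda\nu q^k\qquad(k\ge1).\tag{18}$$

*Step 3: the function.* Convolve
$$\max\Big\{\Gamma_0^Tw,\ -\nu\Big(t+\frac{1-\delta}2\Big),\ \|(t,w)\|-2\Big\}$$
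with a radial mollifier of sufficiently small support, and call the result $h$. It is smooth, convex and coercive, and its gradient is Lipschitz with some constant $L_h$. It equals the first affine piece near $0$ and the second near $x_0$. In particular, $\nabla h(x_0)=g_0$ and $h(x_0)=\nu(1+\delta)/2$.

The function $h$ does not depend on $\lambda$. We take $\lambda$ so small that $h=\Gamma_0^Tw$ on the ball $\mathcal B=\{\|x\|\le4J\lambda\}$ and $x_0\notin\mathcal B$.

Choose the following smooth auxiliary functions.

* $\Gamma:\mathbb R\to T$ equals $\Gamma_i$ on $[i-\frac13,i+\frac13]$ for $0\le i\le J$, and equals $\Gamma_0$ outside $[0,J]$.
* $\chi:\mathbb R^3\to[0,1]$ equals $1$ for $\|x\|\le\frac12$ and $0$ for $\|x\|\ge1$.
* $\psi:[0,\infty)\to[0,1]$ equals $1$ near $0$, vanishes on $[\epsilon_2,\infty)$, and satisfies $|z\psi'(z)|\le\epsilon_2$. Such a function exists for every $\epsilon_2>0$ because $\int_0^{\epsilon_2}dz/z=\infty$.

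For $x=(t,w)$ define
$$F(x)=h(x)-\chi\Big(\frac{x}{4J\lambda}\Big)\Gamma_0^T(t\ell+w^*)+\psi\Big(\frac{\|r(x)\|}{\lambda}\Big)\big(\Gamma(t/\lambda)-\Gamma_0\big)^Tr(x).$$
For small $\epsilon_2$ and $\nu$, the difference $F-h$ is supported in $\mathcal B$. On $\mathcal B$, differentiation gives
$$\big\|\nabla F-\big(0,(1-\psi)\Gamma_0+\psi\Gamma\big)\big\|\le C(\epsilon_2+\nu),\tag{19}$$
with $C$ also independent of $\epsilon_2$. Fix $\epsilon_2$ with $C\epsilon_2\le\epsilon_1/2$.

For small $\nu$, (18) shows that $F=\Gamma_{i_k}^Tr$ near each $x_k$, $k\ge1$. Put $\phi_k=\delta\sum_{j\ge k}D_j$. By (17) and (18),
$$|\phi_k-F(x_k)|\le C\lambda\nu q^k,\qquad\|g_k-\nabla F(x_k)\|\le C\nu q^k.$$
Finally, set
$$f(x)=F(x)+\sum_{k\ge1}\chi\Big(\frac{10k^2(x-x_k)}{\lambda}\Big)\Big[\phi_k-F(x_k)+(g_k-\nabla F(x_k))^T(x-x_k)\Big].$$
For each fixed $j$, the derivatives of order $j$ of the $k$th term are $O(\lambda^{1-j}\nu k^{2j}q^k)$. Hence $f\in C^\infty$, and the series has gradient of norm at most $C\nu$. The series is supported in $\mathcal B$.

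For distinct $j,k\ge1$ we have $|t_j-t_k|\ge\lambda/(8k^2)$, so the $k$th term vanishes near $x_j$. Therefore $f(x_k)=\phi_k$ and $\nabla f(x_k)=g_k$ for all $k\ge1$.

Now fix $\nu$ small enough for all the requirements above, and so that (19) gives $\nabla f(\mathcal B)\subset U$. This choice does not depend on $\lambda$, and it fixes $h$ and $L_h$. The function $f-h$ is supported in $\mathcal B$ and its gradient has norm at most $C$, so $|f-h|\le C\lambda$. Fix $\lambda$ so small that, in addition,
$$|f-h|\le\min\Big\{\frac{\nu(1-\delta)}2,\ \frac{\epsilon_1^2}{4L_h}\Big\}.\tag{20}$$

*Step 4: verification.* By (20), $f(x_0)-f(x_1)\ge\delta\nu=\delta D_0$. For $k\ge1$ we have $f(x_k)-f(x_{k+1})=\delta D_k$. Together with Step 2, this shows that $\{x_k\}$ is a run of Algorithm 2.1 with strong Wolfe steps. Moreover $\|g_k\|\ge\|\Gamma_{i_k}\|\ge1$ for $k\ge1$. Since $f$ is smooth and coercive, Assumptions 3.1 and 3.2 hold.

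It remains to check (11) for $x,x'\in\Omega$. If both points lie in $\mathcal B$, it follows from (16). If neither does, it follows from (13) for any $K\ge L_h$.

By symmetry, the last case is $x\in\mathcal B$ and $x'\notin\mathcal B$. Then (12) and (20) give
$$\|g(x')-(0,\Gamma_0)\|^2\le2L_hE(x,x')+\epsilon_1^2/2.$$
If $E(x,x')\le\epsilon_1^2/(4L_h)$, then $g(x')\in U$ and (16) applies. Otherwise (11) holds as soon as $K\ge16L_h\epsilon_1^{-2}\max_\Omega\|g\|^2$. □

## 5. Conclusion

For a $C^1$ objective with a bounded level set, the unmodified ITTCG algorithm with standard Wolfe steps can keep its gradients away from zero only in one geometric situation. A line must touch a level surface at three points, and the gradient must vary between two of them by a relative amount of at least $\sqrt{2(1-\sigma)}$. Excluding this situation replaces the uniform convexity, curvature and Lipschitz hypotheses of [1]. For Lipschitz gradients and objectives bounded below, the quantitative condition (11) with $\theta<\sqrt{2(1-\sigma)}$ also gives an iteration bound.

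The constant is optimal in three variables for all Wolfe parameters. The criterion is a sufficient one: a particular function may violate it and still be minimized by the algorithm.
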